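# Sharp Identification Bounds for the Jump Activity of Lévy Processes under a Dependent Time Change

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y_s=X_{\mathcal T(s)}$, where $X$ is a Lévy process with Blumenthal–Getoor index $\gamma$ and the $\mathcal T(s)$ are stopping times. We determine what can be learned about $\gamma$ if independence of $X$ and $\mathcal T$ is not assumed. Suppose that the data come from an independent model in which $X$ has a Brownian part, stable-like small jumps and regular heavy tails. Suppose also that the clock has i.i.d. increments, with a density of order $t^{\alpha-1}$ at zero and a tail no lighter than exponential. The indices in $(0,2)$ of the dependent models producing the same low-frequency data fill the whole interval if the clock is hidden and its law is known. If the clock is observed, they are exactly those with $\tilde\gamma\ge\gamma-2\alpha$. For a gamma clock they fill exactly $[\gamma,2)$, even when $\mathcal T$ and $Y$ are observed continuously on $[0,\infty)$. For an observed clock, the condition on its tail is also necessary for such examples to exist.

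## 1. Introduction

A time-changed Lévy process $Y_s=X_{\mathcal T(s)}$ describes a price that evolves in business time. Panov [12] estimates the Blumenthal–Getoor index $\gamma$ of $X$ from $Y_0,Y_\Delta,\dots,Y_{n\Delta}$, with $\Delta$ fixed, and states polynomial rates of convergence. In that model $X$ has a Brownian part, and $\mathcal T(\Delta)$ has a density of order $t^{\alpha-1}$ at zero. The clock is introduced as a family of stopping times and is then assumed to be independent of $X$.

Since trading reacts to prices, one would like to remove this last assumption. One might hope that it suffices to know the law of the clock, or to observe the clock through volume data. We show that neither suffices, and we find exactly how much information about $\gamma$ survives. Under the assumptions of Section 3, the indices compatible with the data from an independent model are as follows.

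| Available information | Compatible indices |
|---|---|
| $Y$ on the grid, and the law of $\mathcal T$ on the grid | $(0,2)$ |
| $(\mathcal T,Y)$ on the grid | $[\gamma-2\alpha,2)\cap(0,2)$ |
| $(\mathcal T,Y)$ at all times, for a gamma clock | $[\gamma,2)$ |

Section 2 relates the problem to earlier work, and Section 3 gives the assumptions. Section 4 contains two lemmas, and Section 5 states the results. The competing Lévy process is built in Section 6, and the theorems are proved in Section 7. Section 8 gives examples.

## 2. Aims of the research

We pursue two aims.

1. The first is to compute the identified set of the index under a dependent clock. For independent clocks, minimax rates were obtained by Belomestny and Panov [4]. Belomestny [3, Section 2.3] and Belomestny and Trabs [5] give examples of non-identifiability in which a hidden independent clock changes its law. Monroe's theorem [11] represents every semimartingale as a time-changed Brownian motion, but does not prescribe the law of the clock. Our examples keep the law of the clock and, in the last two rows of the table, the joint law of clock and price. Aït-Sahalia and Jacod [1] found an identification boundary of a different kind, for secondary indices on a finite horizon.

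2. The second is to decide when the law of $(\tau,X_\tau)$, for an unknown stopping time $\tau$, determines the law of $X$. Vidmar [17] studies this question when the whole path up to $\tau$ is seen. Kwaśnicki [10] proves that a random walk is determined by its ladder process, where the stopping rule is known. We show that the answer for an unknown rule depends on the tails of $\tau$ and of $X$.

We borrow several ideas. Distinct characteristic functions can agree on an interval [7, Section XV.2]. Lemma 4.1 is an explicit space-time version of Rost's embedding criterion [14]. The limit in Section 7.2 follows the compactness idea of Baxter and Chacon [2]. The mimicry of a dependent mechanism by an independent one recalls Tsiatis's result on competing risks [16]. To our knowledge, the identified sets and the construction attaining them are new.

## 3. Set-up

### 3.1. Lévy process $X$

The characteristic exponent of $X$ is
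$$\psi(u)=ibu-\tfrac12\sigma^2u^2+\int\big(e^{iuy}-1-iuy\mathbf 1_{|y|\le1}\big)\nu(dy).$$
We write $p_t$ for the density of $X_t$ and $g_t$ for the $N(0,\sigma^2t)$ density. The assumption on the jumps in [12] is

**(AM)** $\nu(|y|>\varepsilon)=\varepsilon^{-\gamma}\big(\beta_0+\beta_1\varepsilon^\chi(1+O(\varepsilon))\big)$ as $\varepsilon\to0$, with $0<\chi<\gamma<2$ and $\beta_0>0$.

A *weight* is an integrable function $w(x)=e^{-\omega(|x|)}$ with $w*w\le Cw$, where $\omega$ is continuous, concave and non-decreasing, $\omega(0)=0$, and $\int_1^\infty\omega(x)x^{-2}dx<\infty$. Examples are $(1+|x|)^{-d}e^{-\lambda|x|^\theta}$ with $d>1$, $\lambda\ge0$ and $0<\theta<1$. Every weight satisfies
$$w(x)w(y)\le w(x-y)\le w(x)/w(y),\qquad ce^{-|x|}\le w(x)\le C/|x|.$$
We assume:

**(AL)** $\sigma>0$, and $\nu$ has a density with $\nu(y)\asymp|y|^{-1-\gamma}$ for $|y|\le1$ and $\nu(y)\asymp w(y)$ for $|y|>1$, where $\gamma\in(0,2)$ and $w$ is a weight.

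### 3.2. Time change

In the *reference model*, $\mathcal T$ is independent of $X$. Put $\bar\pi(t)=\mathbb P(\mathcal T(\Delta)>t)$. We assume:

**(AT)** The increments of $\mathcal T$ on the grid $\Delta\mathbb N$ are i.i.d. with density $\pi(t)=t^{\alpha-1}f(t)$, where $\alpha>0$, $f$ is continuous on $[0,\infty)$ and $f(0)>0$.

**(AE)** $\liminf_{t\to\infty}t^{-1}\log\bar\pi(t)>-\infty$.

The gamma process with Lévy density $\Pi(t)=a_0t^{-1}e^{-b_0t}$ satisfies both assumptions, with $\alpha=a_0\Delta$.

### 3.3. Identified sets

A *competitor of index* $\tilde\gamma\in(0,2)$ is a pair $(\tilde X,\tilde{\mathcal T})$ with two properties.

- $\tilde X$ is a Lévy process in some filtration, has a Brownian part, and satisfies (AM) with index $\tilde\gamma$.
- $\tilde{\mathcal T}$ is a non-decreasing right-continuous family of finite stopping times of that filtration, starts at zero, and has stationary ergodic increments.

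Put $\tilde Y=\tilde X\circ\tilde{\mathcal T}$. We consider three sets of indices of competitors.

- $I_{\rm hid}$: on the grid, $\tilde{\mathcal T}$ has the law of $\mathcal T$ and $\tilde Y$ has the law of $Y$.
- $I_{\rm obs}$: on the grid, $(\tilde{\mathcal T},\tilde Y)$ has the law of $(\mathcal T,Y)$.
- $I_{\rm cont}$: the processes $(\tilde{\mathcal T},\tilde Y)$ and $(\mathcal T,Y)$ have the same law on $[0,\infty)$.

If $f$ is smooth, these competitors satisfy all the assumptions of [12] except independence.

## 4. Preliminary remarks

We write $\hat\varphi(u)=\int e^{iux}\varphi(x)dx$. A tilde marks objects belonging to $\tilde X$.

**Lemma 4.1.** *Let $\tilde X$ be a Lévy process with positive densities $\tilde p_t$. Let $\pi$ be a probability density on $(0,\infty)$ with tail $\bar\pi$, and let $\mu_t$ be jointly measurable probability densities on $\mathbb R$. Suppose that, whenever $\bar\pi(t)>0$,*
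$$v_t:=\tilde p_t-\int_0^t\tilde p_{t-s}*\mu_s\,\pi(s)\,ds\ \ge\ \tfrac12\bar\pi(t)\tilde p_t.\tag{1}$$
*Then there is a randomized stopping time $\tilde\tau$ such that $(\tilde\tau,\tilde X_{\tilde\tau})$ has density $\pi(t)\mu_t(x)$.*

*If also $|v_t-\bar\pi(t)\tilde p_t|\le\varepsilon\bar\pi(t)\tilde p_t$ with $\varepsilon\le1/2$, then the total variation distance between the law of $(\tilde X,\tilde\tau)$ and the product of its marginals is at most $2\varepsilon+\int\|\mu_t-\tilde p_t\|_1\pi(t)dt$.*

*Proof.* Put $\lambda_t=\pi(t)\mu_t/v_t$ and $\Lambda_t=\int_0^t\lambda_s(\tilde X_s)ds$. When $\bar\pi(t)>0$, we have $\mathbb E\Lambda_t\le2\int_0^t\pi/\bar\pi<\infty$. Let $\tilde\tau$ be the first time at which $\Lambda$ reaches an independent standard exponential variable.

Fix such a $t$ and a measurable $\varphi$ with $0\le\varphi\le1$. Put $h_s(x)=\mathbb E[\varphi(\tilde X_t)e^{\Lambda_s-\Lambda_t}\mid\tilde X_s=x]$, and let $P$ be the semigroup of $\tilde X$. The Markov property gives
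$$P_{t-s}\varphi=h_s+\int_s^tP_{r-s}(\lambda_rh_r)\,dr.$$
Insert this into $\langle v_t,\varphi\rangle=P_t\varphi(0)-\int_0^t\langle\lambda_sv_s,P_{t-s}\varphi\rangle ds$. By Tonelli's theorem and the definition of $v$,
$$\langle v_t,\varphi\rangle=h_0(0)+\int_0^t\big(\langle\tilde p_r,\lambda_rh_r\rangle-\langle v_r,\lambda_rh_r\rangle-\langle\tilde p_r-v_r,\lambda_rh_r\rangle\big)dr=h_0(0).$$
Thus $v_t(x)dx=\mathbb P(\tilde\tau>t,\tilde X_t\in dx)$, and the stopped pair has density $\lambda_tv_t=\pi(t)\mu_t$.

For the last claim, use one planar Poisson process to realize both $\tilde\tau$ and a time $\tau$ with the deterministic hazard $\pi/\bar\pi$. The two times differ only if a Poisson point falls between the two hazard graphs by time $\tau$. This has probability at most
$$\int\bar\pi(t)\,\mathbb E\Big|\lambda_t(\tilde X_t)-\frac{\pi(t)}{\bar\pi(t)}\Big|\,dt=\int\pi(t)\,\Big\|\mu_t\frac{\bar\pi(t)\tilde p_t}{v_t}-\tilde p_t\Big\|_1dt,$$
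which gives the bound. ∎

The function $v$ in (1) is characterized by
$$\hat v_0=1,\qquad(\partial_t-\tilde\psi)\hat v_t=-\pi(t)\hat\mu_t.\tag{2}$$

The lemma produces a clock. Apply the stopping rule repeatedly to the increments of $\tilde X$, and put all auxiliary randomness in the initial $\sigma$-field. This gives stopping times $0=S_0<S_1<\cdots$ such that the increments of $(S_n,\tilde X_{S_n})$ are i.i.d. With an independent uniform variable $V$ on $[0,1)$, set
$$\tilde{\mathcal T}(s)=S_{\lfloor s/\Delta+V\rfloor}.\tag{3}$$
Then $\tilde{\mathcal T}(n\Delta)=S_n$. The increments of $\tilde{\mathcal T}$ are stationary and ergodic, because they are a factor of the suspension flow over an i.i.d. sequence.

We also need bounds on transition densities. Fix $\kappa\in(1,2)$. A *profile* is an even continuous function $M$ on $\mathbb R\setminus\{0\}$ such that $M=w/w(1)$ on $[1,\infty)$ and, on $(0,1]$, $yM(y)$ is non-increasing and $y^{1+\kappa}M(y)$ is non-decreasing. In particular,
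$$1\le M(y)\le y^{-1-\kappa},\qquad M(y/r)\le r^3M(y)\qquad(0<y\le1\le r).$$

Suppose that a Lévy process $Z$ has drift bounded by $K$, Gaussian coefficient at most $\sigma$, and Lévy density at most $KM$. Then
$$ce^{-Ct}w(x)\le\mathbb E\,w(x-Z_t)\le Ce^{Ct}w(x).\tag{4}$$
Indeed, removing the jumps larger than one leaves a process $Z^\circ$ with $\mathbb Ee^{|Z_t^\circ|}\le2e^{Ct}$. The upper bound follows from the compound Poisson series and $w*w\le Cw$. For the lower bound, restrict to the event of no large jump and use Jensen's inequality.

The next estimate is of a familiar type [6, 15]. We prove it because we need the same Gaussian on both sides, and complex Lévy densities. Put $L=\log(1/t)$, $\ell_t=\sqrt{tL}$ and
$$E_t^M(x)=g_t(x)+tM(|x|\vee\ell_t).$$

**Lemma 4.2.** *Let $\hat q=e^{t\Psi}$, where $\Psi$ is given by the Lévy–Khintchine formula with a complex drift $|b|\le K$, Gaussian coefficient $\sigma>0$, and a complex density $|\xi|\le KM$. Then $|q|\le CE_t^M$ for $t\le t_*$. If $b$ and $\xi$ are real and $\xi\ge M/K$, then also $q\ge cE_t^M$. The constants $c,C,t_*>0$ depend only on $\sigma,\kappa,w,K$.*

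*Proof.* Put $a=\sqrt t/L$ and $\eta=(2-\kappa)/4$. For small $t$ we have $ta^{-\kappa}\le t^\eta$.

*Small jumps.* Remove from $t\Psi$ the term $t\int_{|y|>a}(e^{iuy}-1)\xi(y)dy$, and write what remains as $-\sigma^2tu^2/2+\Psi_0(u)$. For $|\operatorname{Im}z|\le1/a$,
$$|\Psi_0(z)|\le Cta^{-\kappa}(a|z|+a^2|z|^2)\le C+\sigma^2t(\operatorname{Re}z)^2/4.$$
Let $\varphi$ be the function whose Fourier transform is the exponential of this remaining part. Shifting the inversion contour gives
$$|\varphi(x)|\le Ct^{-1/2}e^{-\lambda x+\sigma^2t\lambda^2/2},\qquad|\lambda|\le1/a.$$
If $|x|\le\sigma^2\sqrt tL$, take $\lambda=x/(\sigma^2t)$. Otherwise take $\lambda=\operatorname{sgn}(x)/a$; the exponential is then at most $e^{-|x|/(2a)}\le e^{-\sigma^2L^2/4}e^{-4|x|}$. Hence
$$|\varphi(x)|\le C\big(g_t(x)+te^{-4|x|}\big).$$

*Intermediate jumps.* Put $\xi_1=t|\xi|\mathbf 1_{a<|y|\le1}$ and $N=\int\xi_1$. Then $N\le Ct^\eta$, and also $N\le CtaLM(a)$. Let $F=\sum_{n\ge0}|\varphi|*\xi_1^{*n}/n!$, and put $c_0=\sigma\sqrt{2\eta}$.

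For $|x|\le c_0\ell_t$, we have $F(x)\le|\varphi(x)|+Ct^{\eta-1/2}\le Cg_t(x)$.

Now let $|x|>c_0\ell_t$ and $n\ge1$. In the convolution, either the argument of $\varphi$ has modulus at least $|x|/2$, or one jump has modulus at least $|x|/(2n)$. The second case requires $|x|\le2n$. Therefore
$$|\varphi|*\xi_1^{*n}(x)\le CN^n\big(g_t(x/2)+te^{-2|x|}\big)+Cn(2n)^3N^{n-1}\,tM(|x|\wedge1)\,e^{4n-2|x|}.$$
Since $M(a)\le(|x|/a)^3M(|x|\wedge1)$ and $L\le x^2/(c_0^2t)$,
$$Ng_t(x/2)\le CtM(|x|\wedge1)(|x|/\sqrt t)^9e^{-x^2/(8\sigma^2t)}\le CtM(|x|\wedge1)e^{-2|x|}.$$
Summing over $n$ gives $F(x)\le C\big(g_t(x)+tM(|x|\wedge1)e^{-2|x|}\big)$.

It follows that $F\le CE_t^M$ everywhere and $\int F(x)e^{|x|}dx\le C$.

*Large jumps.* The compound Poisson series and $w*w\le Cw$ now give $|q|\le C(F+tF*w)\le CE_t^M$.

*Lower bound.* The variable $S$ with exponent $\Psi_0$ satisfies $\mathbb ES^2\le Ct^\eta a^2$, so $\mathbb P(|S|\le a)\ge1/2$. On the event of no jump larger than $a$, we get
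$$q(x)\ge c\inf_{|y|\le a}g_t(x-y)\ge cg_t(x),\qquad|x|\le\sqrt tL.$$
On the event of exactly one such jump, with the rest of the increment at most $\sqrt t$ in modulus, we get
$$q(x)\ge ctM(|x|+\sqrt t)\ge ctM(x),\qquad|x|\ge2\sqrt t.$$
Finally, $g_t(x)\le CtM(x)$ for $|x|\ge\sqrt tL$, and $tM(\ell_t)\le t^{-1/2}\le Cg_t(x)$ for $|x|\le2\sqrt t$. ∎

We will also use the elementary bounds
$$ctw\le E_t^M\le Ct^{-1/2}w,\qquad E_r^M\le C(t/r)^{1/2}E_t^M\qquad(0<r\le t\le t_*).\tag{5}$$

## 5. Identification of the Blumenthal–Getoor index

Our main result is the following.

**Theorem 5.1.** *Let the reference model satisfy (AL), (AT) and (AE).*

*(i) $I_{\rm hid}=(0,2)$.*

*(ii) $I_{\rm obs}=[\gamma-2\alpha,2)\cap(0,2)$. For every index in this set, the law of $(\tilde X,\tilde{\mathcal T}(\Delta))$ can be taken arbitrarily close in total variation to the product of its marginals.*

*(iii) If $\mathcal T$ is a gamma process, then $I_{\rm cont}=[\gamma,2)$.*

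The lower endpoints in (ii) and (iii) are valid for competing Lévy processes with any triplet.

The statistical consequence is immediate. Let $\tilde\gamma$ belong to the identified set for the chosen observation scheme. For every sample size and every estimator $\gamma_n$,
$$\mathbb P\big(|\gamma_n-\gamma|\ge|\gamma-\tilde\gamma|/2\big)+\tilde{\mathbb P}\big(|\gamma_n-\tilde\gamma|\ge|\gamma-\tilde\gamma|/2\big)\ge1.$$
An estimator that is consistent at the reference model converges to $\gamma$ under the competitor too. No test based on these data distinguishes the two models.

The next theorem shows why tail assumptions are needed.

**Theorem 5.2.** *Let $X$ be any Lévy process, and let $\tau>0$ be an independent finite random time with tail $\bar\pi$. Let $\tilde\tau$ be a stopping time for a Lévy process $\tilde X$, with $(\tilde\tau,\tilde X_{\tilde\tau})\overset d=(\tau,X_\tau)$. Then $\tilde X\overset d=X$ in each of the following cases:*

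*(a) (AE) fails;*

*(b) $\mathbb Ee^{c\tau}<\infty$ for some $c>0$, and the law of $X_1$ has all moments and is determined by them.*

Thus, under (AL) and (AT), an observed clock determines the index of the reference model if and only if (AE) fails. This uniqueness holds at independent models only. If both clocks may be dependent, no law satisfying (AT) gives identifiability.

**Theorem 5.3.** *Let $X$ satisfy (AL), let $\pi$ be any density as in (AT), possibly with bounded support, and let $\tilde\gamma\in(\gamma,2)$. Then there are a clock $\mathcal T^\circ$ of stopping times for $X$ and a competitor of index $\tilde\gamma$ with the following properties. Both clocks have i.i.d. grid increments with density $\pi$, and $(\mathcal T^\circ,X\circ\mathcal T^\circ)$ and $(\tilde{\mathcal T},\tilde Y)$ have the same law on the grid.*

## 6. Construction of the competing Lévy process

Assume (AL), fix $\tilde\gamma\in(0,2)$, and put $\kappa=\max(\gamma,\tilde\gamma,3/2)$. We construct $\tilde X$ so that its index is $\tilde\gamma$ but $\tilde\psi=\psi$ on $[-2R,2R]$, where $R$ is large. No constant below depends on $R$.

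### 6.1. The first step: a high-pass filter

We use Ingham's theorem [9]. If $\vartheta$ decreases to zero and $\int_1^\infty\vartheta(x)x^{-1}dx<\infty$, then every interval $[-l,l]$ supports a non-zero continuous function whose Fourier transform is $O(e^{-|x|\vartheta(|x|)})$.

Take $\vartheta(x)=3\omega(x)/x$ and $l=1/2$. Translate the transform, multiply it by a constant and take its real part. This gives a real function $k_0$ with $k_0(0)=1$, $|k_0|\le Cw^3$ and spectrum in $[-1/2,1/2]$. Put
$$k(x)=k_0(x)\frac{\sin(3x/2)}{\pi x}.$$
Then $|k|\le Cw^3$, $\hat k=1$ on $[-1,1]$, and $\hat k=0$ outside $[-2,2]$. Moreover $|k''|\le Cw$, as one sees by taking $h=w(x)$ in
$$|k''(x)|\le4h^{-2}\sup_{|y|\le h}|k(x+y)|+h\|k'''\|_\infty.$$

Define $k_R(x)=Rk(Rx)$ and $H_R\varphi=\varphi-k_R*\varphi$. Then $H_{2R}H_R=H_{2R}$. If $\varphi$ is bounded and $|\varphi'|\le Bw$, then
$$|H_R\varphi(x)|\le\int|k(y)|\,|\varphi(x)-\varphi(x-y/R)|\,dy\le\frac BRw(x)\int\frac{|yk(y)|}{w(y)}dy\le\frac{CB}Rw(x).\tag{6}$$

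### 6.2. The second step: the Lévy measure

Put $\rho=R^{-4/(2-\gamma)}$. Let $m$ be the profile equal to $|y|^{-1-\gamma}$ for $|y|\le1$, and define two more profiles by
$$\tilde m(y)=m(y)\big((|y|/\rho)\wedge1\big)^{\gamma-\tilde\gamma},\qquad M=m\vee\tilde m.$$
Let $N_\rho=\nu(|y|>\rho)\asymp\rho^{-\gamma}$. Define $\nu_0(y)=\nu(y)$ for $|y|>\rho$, and
$$\nu_0(y)=\frac{\tilde\gamma N_\rho}{8|y|}\Big(2(\rho/|y|)^{\tilde\gamma}+(\rho/|y|)^{\tilde\gamma/2}\Big),\qquad|y|\le\rho.$$
Then $\nu_0\asymp\tilde m$, and for $\varepsilon\le\rho$,
$$\nu_0(|y|>\varepsilon)=\tfrac12N_\rho\big((\rho/\varepsilon)^{\tilde\gamma}+(\rho/\varepsilon)^{\tilde\gamma/2}\big).\tag{7}$$

Consider the operator
$$\mathcal D\varphi(x)=\int\big(\varphi(x-y)-\varphi(x)+y\varphi'(x)\big)(\nu_0-\nu)(y)\,dy.$$
Its symbol is $D_0(u)=\int(e^{iuy}-1-iuy)(\nu_0-\nu)(y)dy$. Since $\int y^2|\nu_0-\nu|\le C\rho^{2-\gamma}$, Taylor's formula gives
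$$|\varphi''|\le Bw\quad\Longrightarrow\quad|\mathcal D\varphi|\le CBR^{-4}w.\tag{8}$$
In particular, $j=\mathcal Dk_{2R}$ satisfies $|j|\le Cw/R$, and $\int j=D_0(0)=0$.

Let $\tilde X$ have the triplet
$$\tilde b=b-\int_{-1}^1yj(y)dy,\qquad\tilde\sigma=\sigma,\qquad\tilde\nu=\nu_0-j.$$
For large $R$, the density $\tilde\nu$ is positive and $\tilde\nu\asymp\tilde m$. Since $\int_{|y|>\varepsilon}j=O(\varepsilon)$, formula (7) gives (AM) with index $\tilde\gamma$ and $\chi=\tilde\gamma/2$. By construction,
$$D(u):=\tilde\psi(u)-\psi(u)=D_0(u)\big(1-\hat k_{2R}(u)\big),\tag{9}$$
which vanishes on $[-2R,2R]$.

### 6.3. The third step: comparison of the densities

For $0\le s\le t$, put $q_{s,t}=\tilde p_{t-s}*p_s$, so that $\hat q_{s,t}=e^{t\tilde\psi-sD}$. Let $\delta=(\gamma-\tilde\gamma)_+$.

**Lemma 6.1.** *(a) For all large $R$ and $0\le s\le t\le t_*$,*
$$|q_{s,t}-\tilde p_t|\le C\,\frac st\,\ell_t^{-\delta}\,\tilde p_t.$$

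*(b) Fix $t_0\in(0,t_*]$ and $A,\varepsilon>0$. If $R$ is large enough, then for all $t\ge t_0$ and $0\le s\le t$,*
$$|q_{s,t}-\tilde p_t|\le\varepsilon se^{-At}\tilde p_t.$$

*Proof.* (a) Fourier inversion of $e^{t\tilde\psi-zD}$ defines an entire function $z\mapsto q_{z,t}(x)$, because $D(u)=o(u^2)$. For $|z|\le t$, the corresponding Lévy density $(1-z/t)\tilde\nu+(z/t)\nu$ has modulus at most $CM$. Also, $M(y)\le\ell_t^{-\delta}\tilde m(y)$ for $|y|\ge\ell_t$. Lemma 4.2 therefore gives
$$|q_{z,t}|\le CE_t^M\le C\ell_t^{-\delta}E_t^{\tilde m}\le C\ell_t^{-\delta}\tilde p_t.$$
Apply the Schwarz lemma to $q_{z,t}(x)-q_{0,t}(x)$ on the disc $|z|\le t$.

(b) Write $t=t_0+n+r$, with an integer $n\ge0$ and $0\le r<1$. Since $H_{2R}H_R=H_{2R}$,
$$H_{2R}g_t=(H_{2R}g_{t_0})*g_r*(H_Rg_1)^{*n}.$$
By (4) and (6), $|(H_{2R}g_t)''|\le C_{t_0}(C/R)^nw$.

By (9), $-\partial_sq_{s,t}$ is the convolution of $\mathcal DH_{2R}g_t$ with the non-Gaussian factor of $q_{s,t}$. Using (8), (4) and $n\ge t-2$, we get for large $R$
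$$|\partial_sq_{s,t}|\le C_{t_0}R^{-2}(C/R)^te^{Ct}w.$$
On the other hand, Lemma 4.2, (5) and (4) give $\tilde p_t\ge ct_0e^{-Ct}w$. Integrate in $s$ and take $R$ large. ∎

Part (b) is the reason for matching $\psi$ near zero. It makes the difference decay faster than any prescribed exponential, and hence faster than $\bar\pi(t)$ under (AE).

## 7. Proofs of the theorems

The function in (1) corresponding to $\mu_t=p_t$ is
$$v_t^0=\bar\pi(t)\tilde p_t+\int_0^t(\tilde p_t-q_{s,t})\pi(s)\,ds.\tag{10}$$
Throughout, (AE) is used in the form $\bar\pi(t)\ge ce^{-Ct}$.

### 7.1. Theorem 5.1: case of an observed clock

*Attainability.* Let $\delta\le2\alpha$ and $\varepsilon\le1/2$. For small $t$, Lemma 6.1(a) bounds the modulus of the integral in (10) by
$$Ct^{\alpha-\delta/2}\big(\log(1/t)\big)^{-\delta/2}\,\tilde p_t.$$
The coefficient tends to zero as $t\to0$, including when $\delta=2\alpha$. Choose $t_0$ so that it is at most $\varepsilon\bar\pi(t)$ on $(0,t_0]$, and so that $\int_0^{t_0}\pi\le\varepsilon$.

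By Lemma 6.1(b) and (AE), for large $R$ the integral is also at most $\varepsilon\bar\pi(t)\tilde p_t$ in modulus for $t\ge t_0$. Taking $s=t$ there, we may also ensure that $\|p_t-\tilde p_t\|_1\le\varepsilon$ for $t\ge t_0$. Lemma 4.1 and (3) give the required competitor, with total variation distance at most $5\varepsilon$.

*Necessity.* Let $\tilde X$ now be any Lévy process of index $\tilde\gamma<2$, and suppose that $(\tilde\tau,\tilde X_{\tilde\tau})$ has density $\pi(t)p_t(x)$. Fix $\beta\in(\tilde\gamma,2)$ and $\theta\in(0,1/2)$, and put $x=t^{1/2-\theta}$. For small $t$, Lemma 4.2 gives
$$\mathbb P(\tilde\tau\le t,\ |\tilde X_{\tilde\tau}|>x)\ge c\int_0^tsx^{-\gamma}\pi(s)ds\ge ct^{1+\alpha}x^{-\gamma}.$$

The same probability is at most $\mathbb P(\sup_{s\le t}|\tilde X_s|>x)$. To bound it, split the jumps of $\tilde X$ at level $x$.

- A larger jump occurs with probability at most $Ctx^{-\beta}$.
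- The compensated smaller jumps contribute at most $Ctx^{-\beta}$, by Doob's inequality.
- The drift is $O(t/x)=o(x)$.
- The Brownian part contributes at most $C\exp(-ct^{-2\theta})$.

Hence $t^\alpha\le Cx^{\gamma-\beta}$, so $\alpha\ge(1/2-\theta)(\gamma-\beta)$. Letting $\theta\downarrow0$ and $\beta\downarrow\tilde\gamma$ gives $\tilde\gamma\ge\gamma-2\alpha$. This proves (ii). ∎

### 7.2. Theorem 5.1: case of continuous observation

Section 7.1 gives $\tilde\gamma\ge\gamma-2a_0\Delta$ for every $\Delta>0$. Thus $I_{\rm cont}\subset[\gamma,2)$.

Conversely, let $\tilde\gamma\ge\gamma$, so that $\delta=0$, and put $\bar\Pi(t)=\int_t^\infty\Pi$. We claim that, for large $R$,
$$\int_0^t|q_{s,t}-\tilde p_t|\,\Pi(s)\,ds\le\tfrac12\bar\Pi(t)\tilde p_t\qquad\text{for all }t>0.\tag{11}$$
By Lemma 6.1(a), the left side is at most $Ca_0\tilde p_t$ for $t\le t_*$. Since $\bar\Pi(0+)=\infty$, this proves (11) on some interval $(0,t_0]$. For $t\ge t_0$, use Lemma 6.1(b) and $\bar\Pi(t)\ge ce^{-2b_0t}$. We now fix such an $R$.

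By (10) and (11), Lemma 4.1 applies with $\mu_t=p_t$ to every density
$$\pi_n=\Pi\,\mathbf 1_{(1/n,\infty)}/\bar\Pi(1/n),$$
with the same process $\tilde X$. Index the resulting stopping times $S_0,S_1,\dots$ by an independent Poisson process of rate $\bar\Pi(1/n)$. This gives a clock $\mathcal T^n$ of stopping times. Put $Y^n=\tilde X\circ\mathcal T^n$.

The pair $(\mathcal T^n,Y^n)$ is compound Poisson, with Lévy density $\Pi(t)p_t(x)\mathbf 1_{t>1/n}$. This is also the law of the reference model after the jumps of $\mathcal T$ of size at most $1/n$ are deleted. So its finite-dimensional distributions converge to those of $(\mathcal T,Y)$.

The laws of $\big(\tilde X,(\mathcal T^n(s),Y_s^n)_{s\in\mathbb Q_+}\big)$ are therefore tight on the product of the Skorokhod space and $(\mathbb R^2)^{\mathbb Q_+}$. Take a subsequential limit $(\tilde X,\tilde{\mathcal T},\tilde Y)$, and extend $(\tilde{\mathcal T},\tilde Y)$ to real $s$ by right limits. This pair has the law of $(\mathcal T,Y)$. Two facts remain to be checked.

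*The limit consists of stopping times.* For each $t$, the increments of $\tilde X$ after $t$ are independent of $(\tilde X_r)_{r\le t}$ and $(\mathcal T^n(s)\wedge t)_{s\in\mathbb Q_+}$ jointly. This independence passes to the limit. Hence $\tilde X$ is a Lévy process in the right-continuous version of the filtration
$$\mathcal G_t=\sigma\big(\tilde X_r,\ r\le t;\ \tilde{\mathcal T}(s)\wedge t,\ s\in\mathbb Q_+\big).$$
Each $\tilde{\mathcal T}(s)$ is a stopping time of that version, because $\{\tilde{\mathcal T}(s)<t\}\in\mathcal G_t$.

*The limit satisfies $\tilde Y=\tilde X\circ\tilde{\mathcal T}$.* The functional
$$\Phi_\varepsilon(x,t,y)=\varepsilon^{-1}\int_0^\varepsilon\big(|x(t+r)-y|\wedge1\big)dr$$
is bounded and continuous in the path $x$ and in $(t,y)$. By the strong Markov property,
$$\mathbb E\,\Phi_\varepsilon(\tilde X,\mathcal T^n(s),Y_s^n)=\varepsilon^{-1}\int_0^\varepsilon\mathbb E(|\tilde X_r|\wedge1)\,dr.$$
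Pass to the limit in $n$, and then let $\varepsilon\to0$. We obtain $\tilde Y_s=\tilde X_{\tilde{\mathcal T}(s)}$ a.s. for rational $s$, and then for all $s$ by right continuity. This proves (iii). ∎

### 7.3. Theorem 5.1: case of a hidden clock

By (ii), we may assume that $\tilde\gamma<\gamma$, so $M=m$. We need densities $\mu_t$ that satisfy (1) and
$$\int\mu_t\,\pi(t)dt=\int p_t\,\pi(t)dt.\tag{12}$$
The obstruction in Section 7.1 came from large displacements at small times. We move these displacements to later times.

*Rearrangement.* Let $U_s$ be the uniform density on $[-\sqrt s,\sqrt s]$. By Lemma 4.2, $p_s\ge c_1U_s$ for small $s$, with some $c_1\le1/2$. By (AT), we can fix $K>1$ such that $\pi_K(s):=K^{-1}\pi(s/K)\le c_1\pi(s)$ for small $s$.

We shall choose a small $t_2$, then $t_0$ with $t_1:=Kt_0\le t_2/2$, and then $R$. By Lemma 6.1(b) and (AE), taking $R$ large ensures that
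$$p_t\le2\tilde p_t,\qquad v_t^0\ge\tfrac12\bar\pi(t)\tilde p_t\qquad(t\ge t_0).\tag{13}$$

Let $G$ be the probability density proportional to $\int_0^{t_0}(\pi(u)p_u-\pi_K(u)U_u)du$. The mass of this integral is $\int_{t_0}^{t_1}\pi_K$, and $G\le2\int_0^{t_0}p_u\pi(u)du\big/\int_0^{t_0}\pi$. Define
$$\mu_s^1=\begin{cases}U_{Ks},&s\le t_0,\\ p_s+\dfrac{\pi_K(s)}{\pi(s)}(G-U_s),&t_0<s\le t_1,\\ p_s,&s>t_1.\end{cases}$$
These are probability densities. They satisfy (12), because $\int_0^{t_0}U_{Ks}\pi(s)ds=\int_0^{t_1}U_u\pi_K(u)du$.

Let $v^1$ be the corresponding function in (1), and let $s<t\le2t_2$. For $s\le t_0$ we have $U_{Ks}\le C\tilde p_s$. For $s>t_0$ we have $p_s\le2\tilde p_s$ by (13). For $u\le t_0<s$, Lemma 4.2, (5) and (13) give
$$\tilde p_{t-s}*p_u\le CE^m_{t-s+u}\le C\Big(\frac t{t-s}\Big)^{1/2}\tilde p_t.$$
Thus $\tilde p_{t-s}*\mu_s^1\le C(t/(t-s))^{1/2}\tilde p_t$ in all cases, and
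$$v_t^1\ge(1-Ct^\alpha)\tilde p_t\qquad(t\le2t_2).$$
Here $C$ does not depend on $t_0,t_2,R$. Fix $t_2$ so that $v_t^1\ge\frac34\tilde p_t$ on this range.

*Return to $v^0$.* The function $z_t=v_t^1-v_t^0$ has integral zero. By (4) and (5), for $t\le2t_2$,
$$|z_t|\le Cw\int_0^{t\wedge t_1}(t-s)^{-1/2}\pi(s)ds.$$
Let $\zeta$ be a smooth function increasing from $0$ on $[0,t_2]$ to $1$ on $[2t_2,\infty)$. Put
$$h=\int_0^\infty(1-\zeta(t))z_t\,dt,\qquad\bar z=\int_0^\infty\zeta'(t)z_t\,dt.$$
Then $|h|$, $|\bar z|$ and, for $t\in[t_2,2t_2]$, $|z_t|$ are all at most $C_{t_2}t_1^\alpha w$.

We have $(\partial_t-\tilde\psi)\hat z_t=\pi(t)(\hat p_t-\hat\mu_t^1)$. The right side vanishes for $t>t_1$ and has time integral zero. Integration by parts therefore gives $\tilde\psi\hat h=\widehat{\bar z}$. It follows that (2) holds for
$$v_t=v_t^1-\zeta(t)z_t-\zeta'(t)h,\qquad\pi(t)\mu_t=\pi(t)\mu_t^1+\zeta'(t)(z_t-\bar z)+\zeta''(t)h.$$

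The correction to $\pi\mu^1$ integrates to zero both in $x$ and in $t$. So $\int\mu_t=1$, and (12) still holds. On $[t_2,2t_2]$, we have $p_t,\tilde p_t\ge ct_2w$, and $\pi$ is bounded below. If $t_0$ is small enough, then $\mu_t\ge0$ and $v_t\ge\tilde p_t/2$ there. For $t\le t_2$ we have $v_t=v_t^1$, and for $t\ge2t_2$ we have $v_t=v_t^0$.

Thus (1) holds for all $t$. Lemma 4.1 and (3) prove (i). ∎

### 7.4. Proof of Theorem 5.2

Let $\pi$ denote the law of $\tau$. Put $D=\tilde\psi-\psi$ and $F_t(z)=1-\int_{(0,t]}e^{-sz}\pi(ds)$. Stop the martingale $e^{iu\tilde X_s-s\tilde\psi(u)}$ at $\tilde\tau\wedge t$. The contribution of $\{\tilde\tau\le t\}$ is determined by the law of $(\tau,X_\tau)$, so
$$|F_t(D(u))|=\big|\mathbb E[e^{iu\tilde X_t-t\tilde\psi(u)};\ \tilde\tau>t]\big|\le\bar\pi(t)e^{t|\tilde\psi(u)|}.\tag{14}$$

(a) Take $t_n\to\infty$ with $t_n^{-1}\log\bar\pi(t_n)\to-\infty$, and suppose that $D(u_0)\ne0$. The set $\Gamma=\{D(ru_0):0\le r\le1\}$ is a continuum with more than one point, so it is not polar. Choose a real $z_0>\max_\Gamma|z|$. Consider the component containing $z_0$ of the disc $|z|<2z_0$ with $\Gamma$ removed. In this domain, $\Gamma$ has harmonic measure $\theta>0$ at $z_0$.

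The function $F_t$ is entire, with $|F_t(z)|\le2e^{t|z|}$. The two-constants theorem [13, Section 4.3] and (14) give
$$|F_{t_n}(z_0)|\le\big(\bar\pi(t_n)e^{Ct_n}\big)^\theta\big(2e^{2z_0t_n}\big)^{1-\theta}\longrightarrow0.$$
This contradicts $F_t(z_0)\ge1-\mathbb Ee^{-z_0\tau}>0$. Hence $D\equiv0$.

(b) For small $u$, letting $t\to\infty$ in (14) gives $\mathbb Ee^{-\tau D(u)}=1$. The origin is an isolated zero of the analytic function $1-\mathbb Ee^{-\tau z}$. By continuity, $D=0$ near the origin. So $\tilde X_1$ and $X_1$ have the same moments, and hence the same law. ∎

### 7.5. Proof of Theorem 5.3

Take $\tilde X$ from Section 6; here $\delta=0$. By Lemma 6.1(a), we can fix $t_0\le t_*/2$ such that $\pi>0$ and $v_t^0\ge\frac34\bar\pi(t)\tilde p_t$ on $(0,2t_0]$. Put
$$y_t=\bar\pi(t)p_t,\qquad h_t=\int_0^t\bar\pi(s)q_{s,t}\,ds.$$
Differentiation and an integration by parts give
$$(\partial_t-\tilde\psi)\hat h_t=\hat y_t,\qquad(\partial_t-\psi)\hat h_t=\hat v_t^0.$$
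Let $\zeta$ increase smoothly from $0$ on $[0,t_0]$ to $1$ on $[2t_0,\infty)$. Define
$$v=y-H_R(\zeta y+\zeta'h),\qquad\tilde v=v^0-H_R(\zeta v^0+\zeta'h),$$
$$\pi\mu=\pi p+H_R\big(\zeta'(y+v^0)+\zeta''h-\zeta\pi p\big).$$
The preceding identities show that
$$(\partial_t-\psi)\hat v=(\partial_t-\tilde\psi)\hat{\tilde v}=-\pi\hat\mu.$$
So (2) holds for both processes with the same $\mu$. Also $\int\mu_t=1$. It remains to check (1) for both processes, and that $\mu_t\ge0$.

For $t\le t_0$, the corrections vanish. For $t\in[t_0,2t_0]$, (4) and (6) give $|H_Rq_{s,t}|\le C_{t_0}w/R$. All corrections are therefore $O(w/R)$, while $p_t,\tilde p_t\ge ct_0w$. So the required inequalities hold there for large $R$.

For $t\ge2t_0$, we use that $D=0$ on the support of $\hat k_R$. This gives
$$v_t=\tilde v_t=\bar\pi(t)\mu_t,\qquad\mu_t=k_R*p_t=k_R*\tilde p_t.$$
The inequalities $\mu_t\ge p_t/2$ and $\mu_t\ge\tilde p_t/2$ hold at $t=2t_0$. They persist under convolution with $p_{t-2t_0}$ and $\tilde p_{t-2t_0}$, respectively. Now apply Lemma 4.1 and (3) to both $X$ and $\tilde X$. ∎

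## 8. Examples

Let $X$ be the sum of a Brownian motion and an independent symmetric $3/2$-stable process. Let $\mathcal T$ be a gamma process with $a_0\Delta=1/4$. This model satisfies the assumptions of [12], and
$$I_{\rm hid}=(0,2),\qquad I_{\rm obs}=[1,2),\qquad I_{\rm cont}=[3/2,2).$$
For the clock used in the simulations of [12] one has $\alpha=1$ (with $\Delta=1$). Then $I_{\rm obs}=(0,2)$ for every $X$ satisfying (AL), so observing the clock on the grid excludes no index.

Next, keep a gamma clock and a Brownian part, and take $\nu(y)=|y|^{-1-\gamma}e^{-|y|^\theta}$ with $\theta>0$. For $\theta<1$, Theorem 5.1 applies, although $X$ has all moments. For $\theta\ge1$, $X_1$ has an exponential moment, and Theorem 5.2(b) shows that an observed clock determines the law of $X$. The transition occurs exactly at $\theta=1$.

## 9. Conclusion

The independence assumption in [12] cannot be removed, even at the cost of a slower rate. Under (AL), (AT) and (AE), observing the clock on the grid yields only the bound $\tilde\gamma\ge\gamma-2\alpha$. Observing a gamma clock continuously yields only $\tilde\gamma\ge\gamma$. We have not determined the identified set for a hidden clock when $X$ has exponential moments or when (AE) fails.
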